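# Separating time warping from amplitude modulation in a single recording

Claude

*Autonomous unpublished manuscript*

**Abstract—** A standard model for nonstationary audio applies a time warping $\gamma$ and an amplitude modulation $a$ to a stationary Gaussian signal with unknown spectrum. Affine changes of time and constant gains cannot be detected in this model. We ask what else can escape detection in one recording of finite length, and answer with no assumption on the spectrum. Smooth deformations that differ in any other way give mutually singular laws, with exactly two families of exceptions. The first consists of the signals locally equivalent to a $1/f^\alpha$ noise, and includes all rational spectra. There, only $a^2\gamma'^{\,\alpha}$ is locally determined. The second consists of the signals with finitely many equally spaced spectral lines, for which the warping has a Möbius ambiguity.

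**Index Terms—** Nonstationary signals, time warping, amplitude modulation, identifiability, equivalence of Gaussian measures

## I. Introduction

Many sounds resemble a stationary signal played back with varying speed and loudness. Meynard and Torrésani [1], building on [2], [3], model them as
$$Y_t=a(t)\sqrt{\gamma'(t)}\,X_{\gamma(t)},$$
where $X$ is stationary and Gaussian. Their algorithm JEFAS estimates $a$, $\gamma$ and the spectrum of $X$ from one realization. They point out [1, Remark 2] that $\gamma$ is at best known up to an affine map, and $a$ up to a factor. It is natural to ask whether these are the only ambiguities.

If the covariance of $Y$ is known, the variance gives $a^2\gamma'$, and it remains to identify a time change from a correlation function, as in [4]. A finite recording, however, does not reveal the covariance. It tells two models apart with certainty only when their laws are mutually singular.

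Earlier results on a single realization assume a form for the spectrum. A warping alone can be recovered from fine scales when the covariance has a power-type singularity at the origin [2], [5], [6]. Equivalence of laws has been characterized for Matérn models [7] and for Whittle–Matérn models with variable coefficients [8]. Castruccio [9] recently treated stationary models whose spectral density has a power-law expansion. In the opposite direction, Shepp's criterion [10] shows that a suitably rescaled time change of Brownian motion is equivalent to Brownian motion. Neretin [11] constructed quasi-invariant actions of circle diffeomorphisms on other Gaussian measures of power-law type.

In this paper the spectral measure is arbitrary, and may differ between the two models being compared. We find all signals for which a nontrivial deformation can be hidden, and all deformations that can be hidden locally. The main step is a converse to the results of Shepp and Neretin. If the signal is not a finite sum of sinusoids and *one* non-affine deformation goes undetected, then the signal is locally equivalent to a power-law noise. To our knowledge, this converse and the classification are new.

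Section II fixes notations. Section III states the results and their limits, and Section IV applies them to common sound models. Proofs are gathered in the supplementary material at the end.

## II. Notations and background

### A. Random signals and stationarity

We set $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$, and denote Sobolev spaces by $H^s$. The signs $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants.

To include white and pink noise, we allow generalized processes, as in [3]. A *stationary signal* is a real, zero-mean Gaussian process $X(f)$, indexed by $f\in C_c^\infty(\mathbb R)$ and extended linearly to complex $f$, such that
$$Q_X(f,g):=\mathbb E\{X(f)\overline{X(g)}\}=\int\hat f\,\overline{\hat g}\,d\eta .$$
The spectral measure $\eta$ is any nonzero, symmetric, tempered positive measure. The covariance is the distribution $C_X(t)=\int e^{i\xi t}d\eta(\xi)$. We write $Q_X(f)=Q_X(f,f)$. The signal with spectral density $\langle\xi\rangle^{-\alpha}$, $\alpha\in\mathbb R$, is denoted by $B_\alpha$, and its covariance by $C_\alpha$.

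A *window* is a nonzero, nonnegative $\chi\in C_c^\infty(\mathbb R)$. The corresponding mean periodogram is
$$s_\chi(\omega)=Q_X(\chi e^{i\omega t})=(\eta*|\hat\chi|^2)(\omega).$$
It is even, and does not change when $\chi$ is translated.

### B. Amplitude modulation, time warping

A *deformation* on an open interval $I$ is an operator $\mathcal A_a\mathcal D_\gamma$, where
$$\mathcal A_ax=ax,\qquad \mathcal D_\gamma x=\sqrt{\gamma'}\;x\circ\gamma,$$
with $a,\gamma\in C^\infty(I)$, $a>0$ and $\gamma'>0$. Inverses and compositions of deformations are deformations.

### C. Equivalence of Gaussian laws

For a zero-mean Gaussian process $Y$ on $I$, let $\mathcal H_Y(I)$ be the Hilbert space obtained by completing $C_c^\infty(I)$ for $Q_Y$, modulo null vectors. We use the Feldman–Hájek theorem [12, Ch. III]. The laws of two such processes $Y,Z$ on $I$ are either mutually singular or equivalent. They are equivalent, written $Y\sim Z$, if and only if
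$$Q_Z(f)\asymp Q_Y(f)\quad\text{and}\quad Q_Z(f,g)-Q_Y(f,g)=\langle Kf,g\rangle_{\mathcal H_Y(I)} \tag{1}$$
for a self-adjoint Hilbert–Schmidt operator $K$. Since $K$ is compact, (1) gives
$$f_k/Q_Y(f_k)^{1/2}\to0\ \text{weakly}\quad\Longrightarrow\quad Q_Z(f_k)/Q_Y(f_k)\to1. \tag{2}$$

## III. Joint identifiability of time warping and amplitude modulation

### A. Two exceptional families

We call $X$ *colored*, with exponent $\alpha\in\mathbb R$, level $c>0$ and range $\ell\in(0,\infty]$, if
$$C_X-c\,C_\alpha\in H^\alpha_{\rm loc}(-\ell,\ell).$$
We call $X$ a *complete comb* with $N\ge1$ lines and spacing $\kappa>0$ if
$$\operatorname{supp}\eta=\{(k-\tfrac{N-1}{2})\kappa:\ k=0,\dots,N-1\}.$$
The masses of the lines are unrestricted, apart from symmetry.

The next two propositions describe colored signals. They are variants of known facts [10]–[13], and we prove them in the generality needed here.

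**Proposition 1.** *The signal $X$ is colored with exponent $\alpha$ and level $c$ if and only if, for some window $\chi$,*
$$\omega^\alpha s_\chi(\omega)-2\pi c\|\chi\|_2^2\in L^2(1,\infty).$$
*In that case $X\sim\sqrt c\,B_\alpha$ on every interval shorter than the range.*

**Proposition 2.** *Let $J$ be an open interval with compact closure in $I$. Then $\mathcal A_a\mathcal D_\gamma B_{\alpha'}\sim B_\alpha$ on $J$ if and only if $\alpha'=\alpha$ and $a^2\gamma'^{\,\alpha}=1$ on $J$.*

### B. Main result

**Theorem 1.** *Let $X_1,X_2$ be stationary signals, and let $Y_j=\mathcal A_{a_j}\mathcal D_{\gamma_j}X_j$ on an open interval $I$. If the laws of $Y_1$ and $Y_2$ are not mutually singular, then one of the following holds on $I$.*

- **(T)** *$\gamma_2$ is an affine function of $\gamma_1$, and $a_2/a_1$ is constant.*
- **(C)** *$X_1$ and $X_2$ are colored with the same exponent $\alpha$, and their levels $c_1,c_2$ satisfy*
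$$c_1a_1^2\gamma_1'^{\,\alpha}=c_2a_2^2\gamma_2'^{\,\alpha}.$$
- **(H)** *$X_1$ and $X_2$ are complete combs with the same number $N$ of lines, and $a_1^2\gamma_1'^{\,N}$ is proportional to $a_2^2\gamma_2'^{\,N}$. If $N\ge2$, the spacings $\kappa_1,\kappa_2$ satisfy, for a real Möbius map $h$,*
$$\tan(\kappa_2\gamma_2/2)=h\big(\tan(\kappa_1\gamma_1/2)\big).$$

*Conversely, (H) implies $Y_1\sim Y_2$ on $I$. Condition (C) implies $Y_1\sim Y_2$ on every interval $J$ with compact closure in $I$ such that each $\gamma_j(J)$ is shorter than the range of $X_j$.*

Call $X_1$ *rigid* if non-singularity always forces (T), whatever the interval, the deformations and $X_2$.

**Corollary 1.** *A stationary signal is rigid if and only if it is neither colored nor a complete comb.*

The main idea of the proof is that a non-affine warping turns a windowed tone into a chirp. The variance of a chirp coefficient averages the spectrum over a band whose width is proportional to the frequency. This forces the mean periodogram to be smooth on a logarithmic scale. Moving the window then makes it approximately dilation invariant, and the Hilbert–Schmidt condition turns this into a power law.

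**Remark 1.** In the tangent approximation of [1], the local spectrum of $Y$ is $a(\tau)^2S_X(\xi/\gamma'(\tau))$, where $S_X$ is the spectral density. This suggests an ambiguity for exact power laws. It does not predict how large the colored class is, nor the existence of case (H).

**Remark 2.** The ambiguity comes from estimating both deformations jointly. If $a_1=a_2=1$, cases (C) and (H) reduce to (T) unless $\alpha=0$. For the model $X\circ\gamma$, the only exceptions are $\alpha=1$ and constant signals.

### C. Scope of the result

For a countable family of models built on rigid signals, Theorem 1 yields a rule that finds the deformation without error, up to (T), from an arbitrarily short recording. Some restriction on the family is needed, as the next result shows.

**Proposition 3.** *Let $\eta$ have compact, infinite support, let $I$ be bounded, and let $\gamma_1,\gamma_2$ be warpings that are real-analytic near $\bar I$. No measurable set $E$ of paths satisfies*
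$$\mathbb P(\mathcal A_a\mathcal D_{\gamma_1}X\in E)=1,\qquad \mathbb P(\mathcal A_a\mathcal D_{\gamma_2}X\in E)=0$$
*for all positive $a\in C^\infty(\bar I)$.*

**Remark 3.** Theorem 1 concerns exact, noiseless observation. With additive white noise, all finite-variance models are equivalent on compact intervals, because their paths are square integrable. Equivalent laws may still be far apart in total variation, so the theorem does not preclude useful estimates in cases (C) and (H).

**Remark 4.** The paper [1] assumes finite variance, $a\in C^1$ and $\gamma\in C^2$. This suffices for Theorem 1 when one of the signals has finite spectral moments of all orders (see Section S2). Otherwise our proof uses $C^\infty$ deformations.

## IV. Examples

### A. Band-limited signals

By Proposition 1, a signal whose spectral moments are all finite is not colored. It is therefore rigid unless it is a complete comb. This covers the synthetic signal used in [1].

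### B. Application to filtered noise

Suppose that at high frequencies $\eta$ has a positive density $S$ with $|\xi S'(\xi)|\lesssim S(\xi)$. Then $s_\chi=2\pi\|\chi\|_2^2\,S\,(1+O(1/\omega))$, by (5) below. Hence $X$ fails to be rigid exactly when
$$\int^\infty|\xi^\alpha S(\xi)-c|^2\,d\xi<\infty\quad\text{for some }\alpha\in\mathbb R,\ c>0,$$
and the range is then infinite.

Every rational spectrum satisfies this condition. So for white noise passed through any finite set of resonators, every smooth warping can be hidden on compact intervals by a suitable amplitude modulation.

The spectrum $\langle\xi\rangle^{-\alpha}+\langle\xi\rangle^{-\alpha-\beta}$, $\beta>0$, is rigid if and only if $\beta\le1/2$. The same threshold appears in the stationary comparison problem [9].

### C. Application to harmonic sounds

Let $X_t=\sum_{k=1}^n(A_k\cos kt+A_k'\sin kt)$, where the coefficients are independent Gaussians and $A_k,A_k'$ have the same positive variance. For $n\ge2$ the signal is rigid, because the line at frequency zero is missing.

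Adding an independent Gaussian offset completes the comb and destroys rigidity. For instance, if $\tan(\gamma/2)=2\tan(t/2)$, then
$$\cos\gamma=\frac{5\cos t-3}{5-3\cos t},\qquad \sin\gamma=\frac{4\sin t}{5-3\cos t}.$$
Thus $(5-3\cos t)^nX_{\gamma(t)}$ is again a trigonometric polynomial of degree at most $n$. Keeping only the odd harmonics, with no offset, also gives a complete comb.

## V. Conclusions

We have determined when one recording distinguishes two deformations in the model of [1]. Besides affine time changes and constant gains, there are two obstructions: locally power-law noise and complete harmonic combs. The colored class is forced by equivalence alone, with no prior regularity of the spectrum. We leave open the case of $C^2$ warpings of signals with an infinite spectral moment, and the extension to frequency modulation.

## Supplementary material: proofs

### S1. Colored signals

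Since $\hat\chi(0)>0$, each window has an $\epsilon>0$ such that
$$\eta([\omega-\epsilon,\omega+\epsilon])\lesssim s_\chi(\omega). \tag{3}$$
Call a positive even $C^1$ function $G$ a *regular weight* if $|G'|\lesssim G/\langle\omega\rangle$. Integrating this bound and using Peetre's inequality gives, for some $M$,
$$G(\xi)\lesssim\langle\xi-\omega\rangle^MG(\omega),\qquad |G(\xi)-G(\omega)|\lesssim\langle\xi-\omega\rangle^M\frac{G(\omega)}{\langle\omega\rangle}. \tag{4}$$
Consequently,
$$G*|\hat\chi|^2=2\pi\|\chi\|_2^2\,G\,\big(1+O(\langle\omega\rangle^{-1})\big). \tag{5}$$

**Proof of Proposition 1.** Let $\phi$ be the autocorrelation of $\chi$, so that $\hat\phi=|\hat\chi|^2$ and $\phi(0)>0$. By (5), the Fourier transform of $\phi\,(C_X-cC_\alpha)$ is
$$s_\chi(\omega)-2\pi c\|\chi\|_2^2\langle\omega\rangle^{-\alpha}+O(\langle\omega\rangle^{-\alpha-1}).$$
The stated condition therefore means that $\phi\,(C_X-cC_\alpha)\in H^\alpha$. This implies that $X$ is colored. For the converse, take $\chi$ with small support.

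Now let $\bar J\subset J'$ with $|J'|<\ell$. Cutting off $C_X-cC_\alpha$ at large lags gives a real $p\in L^2(\mathbb R)$ such that
$$Q_X(f,g)-c\,Q_{B_\alpha}(f,g)=\int\hat f\,\overline{\hat g}\;p\,\langle\xi\rangle^{-\alpha}d\xi,\qquad f,g\in C_c^\infty(J').$$
Let $K$ represent this form on $\mathcal H'=\mathcal H_{B_\alpha}(J')\subset H^{-\alpha/2}$. We follow the argument of [13]. If $\theta$ is a cutoff equal to $1$ near $\bar J'$, then
$$|\hat f(\xi)|\lesssim\|f\|_{\mathcal H'}\|\theta e^{i\xi t}\|_{H^{\alpha/2}}\lesssim\|f\|_{\mathcal H'}\langle\xi\rangle^{\alpha/2}.$$
An orthonormal basis $(f_k)$ of $\mathcal H'$ thus satisfies $\sum_k|\hat f_k(\xi)|^2\lesssim\langle\xi\rangle^\alpha$. Hence
$$\sum_k\|Kf_k\|^2\le\sum_k\int p^2|\hat f_k|^2\langle\xi\rangle^{-\alpha}d\xi\lesssim\|p\|_2^2 .$$

It remains to show that $Q_X\gtrsim Q_{B_\alpha}$ on $J$. If this failed, compactness of $K$ would give a nonzero $f\in\mathcal H_{B_\alpha}(J)$ with $Q_X(f)=0$. By stationarity, all small translates of $f$ would lie in the kernel of the nonnegative operator $c+K$. This kernel is finite-dimensional. The translates are linearly independent, since $\hat f$ is entire and nonzero, which is a contradiction. ∎

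**Proof of Proposition 2.** Extend $a$ and $\gamma$ from $\bar J$ to $\mathbb R$, with $a$ and $\gamma'$ constant near $\pm\infty$. If $a^2\gamma'^{\,\alpha}=1$ on $J$, keep this relation on $\mathbb R$. Put $Z=\mathcal A_a\mathcal D_\gamma B_{\alpha'}$ and $D=-i\partial_t$. Then
$$Q_Z(f,g)=2\pi(Pf,g)_{L^2},\qquad P=a\,\mathcal D_\gamma\langle D\rangle^{-\alpha'}\mathcal D_\gamma^{-1}a .$$
By the change-of-variables theorem [14, Thm. 18.1.17], $P$ is a pseudodifferential operator with symbol $a^2\gamma'^{\,\alpha'}\langle\xi\rangle^{-\alpha'}$, modulo a symbol of order $-\alpha'-1$. For a window $\chi$ supported in $J$, it follows that
$$Q_Z(\chi e^{i\omega t})=2\pi\omega^{-\alpha'}\Big(\int\chi^2a^2\gamma'^{\,\alpha'}+o(1)\Big).$$
If $Z\sim B_\alpha$, then (1) gives $\alpha'=\alpha$. The normalized functions $\chi e^{i\omega t}$ tend weakly to zero, so (2) gives $\int\chi^2(a^2\gamma'^{\,\alpha}-1)=0$ for all $\chi$.

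Conversely, assume $\alpha'=\alpha$ and $a^2\gamma'^{\,\alpha}=1$. The two forms are comparable, because deformations preserve Sobolev spaces. For a cutoff $\theta$ equal to $1$ on $\bar J$, the operator $\theta(P-\langle D\rangle^{-\alpha})$ maps $H^{-\alpha/2}$ boundedly to the elements of $H^{\alpha/2+1}$ supported in a fixed compact set. In dimension one, the embedding of that space in $H^{\alpha/2}$ is Hilbert–Schmidt. So (1) holds. ∎

The converse statement for (C) follows at once. By Proposition 1 we may replace each $X_j$ by $\sqrt{c_j}B_\alpha$, and Proposition 2 applies to the relative deformation defined next.

### S2. Reduction of Theorem 1

Apply the inverse of the second deformation to both models. Put $X=X_2$, $U=X_1$, $\gamma=\gamma_1\circ\gamma_2^{-1}$ and $a=(a_1/a_2)\circ\gamma_2^{-1}$, and rename $\gamma_2(I)$ as $I$. The hypothesis becomes
$$Z:=w\cdot U\circ\gamma\ \sim\ X\quad\text{on }I,\qquad w=a\sqrt{\gamma'} .$$
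Let $\eta$ and $\mu$ be the spectral measures of $X$ and $U$. Their roles are exchanged by inverting the deformation. Case (T) means that $\gamma'$ and $w$ are constant.

The dimension of $\mathcal H_X(I)$ is the number of points of $\operatorname{supp}\eta$, finite or infinite. By (1), this number is the same for $\mu$.

If all moments of $\mu$ are finite, then $Z$ is smooth in mean square. Hence $s_\chi(\omega)\lesssim Q_Z(\chi e^{i\omega t})=O(\omega^{-\infty})$ for $\chi$ supported in $I$. By (3), all moments of $\eta$ are finite.

Both measures therefore fall in the same one of three classes:

- *finite*: the support is finite;
- *smooth*: the support is infinite and all moments are finite;
- *rough*: some moment is infinite.

To justify Remark 4, suppose that $\eta$ has all moments, that $U$ has finite variance, and only that $w\in C^1$ and $\gamma\in C^2$. By (1), $t\mapsto Z_t$ is the image of $t\mapsto X_t$ under a bounded linear map, so it is smooth. Then $w^2=\mathbb EZ_t^2/\mathbb EU_0^2$ is smooth, and so is $t\mapsto U_{\gamma(t)}$. In particular $U$ is differentiable in mean square, and
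$$\gamma'(t)^2\,\mathbb E(U_0')^2=\mathbb E(\partial_tU_{\gamma(t)})^2$$
is smooth. Thus $\gamma$ is smooth unless $U$ is constant. In that case $X$ and $w$ are constant, and (H) holds with $N=1$.

### S3. Finite spectra

This part uses the classical projective theory of linear differential equations [15]. Let $N$ be the number of lines, and let $\mathcal P_X$ be the span of the $e^{i\xi t}$, $\xi\in\operatorname{supp}\eta$. The law of $X$ is a nondegenerate Gaussian on the real functions in $\mathcal P_X$. So $Z\sim X$ if and only if
$$w\cdot(\mathcal P_U\circ\gamma)=\mathcal P_X\quad\text{on }I. \tag{6}$$
The frequencies of each signal sum to zero, so $\mathcal P_X$ and $\mathcal P_U$ have constant nonzero Wronskians. The map $x\mapsto w\cdot x\circ\gamma$ multiplies Wronskians by $w^N\gamma'^{\,N(N-1)/2}$. Hence $w$ is proportional to $\gamma'^{\,-(N-1)/2}$, that is, $a^2\gamma'^{\,N}$ is constant. This settles the cases where $N=1$ or $\gamma$ is affine.

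Assume now that $N\ge2$ and that $u=1/\gamma'$ is not constant. The operator
$$L=u\,\partial_t-\tfrac{N-1}2u'$$
maps $w\cdot x\circ\gamma$ to $w\cdot x'\circ\gamma$, so it preserves $\mathcal P_X$. Thus $i\xi u-\frac{N-1}2u'$ is a finite trigonometric sum for each $\xi\in\operatorname{supp}\eta$. Subtracting two of these shows that $u=\sum_\nu u_\nu e^{i\nu t}$ is one too. Since $u$ is real and nonconstant, $u_\kappa\neq0$ for some $\kappa>0$.

The coefficient of $e^{i(\xi+\kappa)t}$ in $Le^{i\xi t}$ is $iu_\kappa(\xi-\frac{N-1}2\kappa)$. So each $\xi\in\operatorname{supp}\eta$ satisfies either $\xi+\kappa\in\operatorname{supp}\eta$ or $\xi=\frac{N-1}2\kappa$. The support is therefore a single progression of step $\kappa$ ending at $\frac{N-1}2\kappa$, and $X$ is a complete comb. By symmetry so is $U$, say with spacing $\kappa'$.

The space $\mathcal P_X$ now consists of the homogeneous polynomials of degree $N-1$ in $\cos(\kappa t/2)$ and $\sin(\kappa t/2)$. Its elements vanishing to order $N-1$ at a point $s$ are the multiples of $\sin^{N-1}(\kappa(t-s)/2)$. By (6), the two functions of $t$
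$$w(t)^{1/(N-1)}\sin\frac{\kappa'(\gamma(t)-\gamma(s))}2\quad\text{and}\quad\sin\frac{\kappa(t-s)}2$$
have proportional absolute values. They are smooth with simple zeros, so they are proportional. Using two nearby values of $s$, we find an invertible real matrix $A$ with
$$w^{1/(N-1)}\begin{pmatrix}\cos(\kappa'\gamma/2)\\ \sin(\kappa'\gamma/2)\end{pmatrix}=A\begin{pmatrix}\cos(\kappa t/2)\\ \sin(\kappa t/2)\end{pmatrix}.$$
This proves (H).

Conversely, assume (H). The case $N=1$ is immediate. For $N\ge2$, put
$$v_j=\gamma_j'^{\,-1/2}\big(\cos(\kappa_j\gamma_j/2),\ \sin(\kappa_j\gamma_j/2)\big)^T .$$
The Möbius relation says that $v_2=\varphi Av_1$, for a constant invertible matrix $A$ and a smooth scalar function $\varphi$. Since $\det(v_j,v_j')=\kappa_j/2$, the function $\varphi$ is constant. The paths of $Y_j$ are the homogeneous polynomials of degree $N-1$ in $v_j$, multiplied by $a_j\gamma_j'^{\,N/2}$. The two path spaces coincide, so $Y_1\sim Y_2$.

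### S4. Smooth spectra

Fix $t\in I$. The derivatives $\delta_t^{(n)}$ of the Dirac mass belong to $\mathcal H_X(I)$ and to $\mathcal H_Z(I)$. Let $E_n=\operatorname{span}(\delta_t,\dots,\delta_t^{(n)})$. Let $\sigma_n(\eta)$ be the least $L^2(\eta)$ norm of a monic polynomial of degree $n$. It is positive because the support is infinite.

The distance from $\delta_t^{(n)}$ to $E_{n-1}$ is $\sigma_n(\eta)$ for $Q_X$. By the chain rule, it is $w(t)\gamma'(t)^n\sigma_n(\mu)$ for $Q_Z$.

Let $e_n$ be a unit vector of $E_n\ominus E_{n-1}$ for $Q_X$. The $e_n$ are orthonormal, so $Ke_n\to0$. For $y\in E_{n-1}$,
$$Q_Z(e_n+y)=1+\langle Ke_n,e_n\rangle+2\operatorname{Re}\langle Ke_n,y\rangle+Q_Z(y),$$
and $Q_Z(y)\gtrsim\|y\|^2$. The minimum over $y$ is thus $1+\langle Ke_n,e_n\rangle+O(\|Ke_n\|^2)$, which tends to $1$. This says that
$$w(t)\gamma'(t)^n\,\sigma_n(\mu)/\sigma_n(\eta)\longrightarrow1\qquad\text{for every }t\in I.$$
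Comparing two values of $t$ shows that $\gamma'$ is constant, and then that $w$ is constant. So (T) holds.

### S5. Rough spectra, affine warping

Absorb $\gamma$ into $U$, so that $Z=wU$. Because $\mu$ is tempered and rough, the number
$$\nu=\limsup_{\omega\to\infty}\frac{\log\mu([\omega,2\omega])}{\log\omega}$$
is finite. Fix an integer $n$ with $2(n-1)>|\nu|+\frac12$, and a window $\varphi$ with $\hat\varphi\ne0$ on $[1,2]$. For $\tau\in I$ and large $\omega$, set
$$f_{\omega,\tau}(t)=\omega\,\varphi^{(n)}(\omega(t-\tau)).$$
Both $Q_U(f_{\omega,\tau})$ and $Q_X(f_{\omega,\tau})$ are independent of $\tau$. Along some sequence $\omega_k\to\infty$,
$$Q_U(f_{\omega,\tau})\gtrsim\mu([\omega,2\omega])\ge\omega^{\nu-1/2}.$$

Let $g=(w-w(\tau))f_{\omega,\tau}$. We have
$$|\hat g(\xi)|\lesssim\omega^{-1}\min\big(\langle\xi\rangle/\omega,\ \omega/\langle\xi\rangle\big)^{n-1}.$$
For $\langle\xi\rangle\le\omega$, this follows by moving the $n$ derivatives off $\varphi$ and using $|w-w(\tau)|\lesssim1/\omega$ on the support. For $\langle\xi\rangle>\omega$, it holds because the functions $x\mapsto g(\tau+x/\omega)$ form a bounded family in $C_c^\infty$.

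The dyadic shell $\langle\xi\rangle\asymp x$ has $\mu$-mass $O(x^{\nu+1/2})$. Summing over shells gives $Q_U(g)\lesssim\omega^{\nu-3/2}$. Hence, along $\omega_k$,
$$Q_Z(f_{\omega,\tau})=w(\tau)^2\,Q_U(f_{\omega,\tau})\,(1+o(1)).$$

For a fixed test function $h$, the quantity $Q_Z(f_{\omega,\tau},h)$ is the integral of $f_{\omega,\tau}$ against a smooth function. It is therefore $O(\omega^{-n})$, and the normalized $f_{\omega_k,\tau}$ tend weakly to zero. By (2),
$$w(\tau)^2=\lim_k Q_X(f_{\omega_k,\tau})/Q_U(f_{\omega_k,\tau}).$$
The right side does not depend on $\tau$, so (T) holds.

### S6. Rough spectra, non-affine warping

Choose an open interval $J\subset I$ on which $\gamma''\neq0$. Then $u=1/\gamma'$ is a diffeomorphism from $J$ onto an interval $R\subset(0,\infty)$. All windows below are supported in $J$. Put
$$F_\chi(\omega)=Q_Z(\chi e^{i\omega t})=\int|\Phi_\chi(\omega,\xi)|^2d\mu(\xi),\qquad \Phi_\chi(\omega,\xi)=\int\chi w\,e^{i(\omega t-\xi\gamma(t))}dt .$$
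By (1), $F_\chi\asymp s_\chi$. Define $m_\chi\in C_c^\infty(R)$ by
$$m_\chi(u(t))=\frac{2\pi\,\chi(t)^2w(t)^2}{u(t)\,|\gamma''(t)|}.$$
Let $R'\subset R$ be a compact interval whose interior contains $\operatorname{supp}m_\chi$. The phase is stationary where $u(t)=\xi/\omega$. Stationary and non-stationary phase [14, §7.7] give, uniformly as $\omega\to\infty$,
$$|\Phi_\chi(\omega,\xi)|^2=\begin{cases}\omega^{-1}m_\chi(\xi/\omega)+O(\omega^{-2}),&\xi\in\omega R',\\[2pt] O\big((\omega+|\xi|)^{-\infty}\big),&\xi\notin\omega R'.\end{cases} \tag{7}$$

*Step 1: the measure $\mu$ is doubling at infinity.* Let $R_1\subset R$ be any compact interval with nonempty interior, and put $b(\omega)=\mu(\omega R_1)$. Choose $\Lambda>1$ such that
$$R_2=\bigcup_{1/\Lambda\le\lambda\le\Lambda}\lambda R_1\subset R .$$
Take $\chi$ with $\operatorname{supp}m_\chi$ in the interior of $R_1$. Choose its support so short that finitely many translates $\chi_i$, all supported in $J$, satisfy $\sum_i\chi_i>0$ on $u^{-1}(R_2)$.

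Since $s_{\chi_i}=s_\chi$, estimate (7) gives
$$\mu(\omega R_2)\lesssim\omega\sum_iF_{\chi_i}(\omega)\lesssim\omega s_\chi(\omega)\lesssim\omega F_\chi(\omega)\lesssim b(\omega)+O(\omega^{-\infty}).$$
So there is a constant $A$ such that, uniformly for $1/\Lambda\le\lambda\le\Lambda$,
$$b(\omega)\le A\,b(\lambda\omega)+O(\omega^{-\infty}). \tag{8}$$

As $\mu$ is rough, we can choose $q$ with $\Lambda^q\ge2A$ such that $\beta(\omega)=\omega^qb(\omega)$ is unbounded at infinity. For large $\omega$ and $1\le\lambda\le\Lambda$, (8) yields
$$\beta(\lambda\omega)\ge\lambda^q(\beta(\omega)-1)/A .$$
Start at a large $\omega_0$ with $\beta(\omega_0)\ge2$. By induction $\beta(\Lambda^k\omega_0)\ge2$ for all $k$, and hence $\beta\ge1/A$ on $[\omega_0,\infty)$.

Thus $b(\omega)\gtrsim\omega^{-q}$, and the remainder in (8) can be absorbed. We get $b(\lambda\omega)\asymp b(\omega)$ for each fixed $\lambda>0$. This holds for every choice of $R_1$. Each choice is covered by finitely many dilates of any other, so all the resulting functions $b$ are comparable.

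For an arbitrary window, set
$$G_\chi(\omega)=\omega^{-1}\int m_\chi(\xi/\omega)\,d\mu(\xi).$$
For large $\omega$, the above and (7) show that
$$G_\chi\asymp b/\omega,\qquad |G_\chi'|\lesssim G_\chi/\omega,\qquad F_\chi=G_\chi\,(1+O(1/\omega)). \tag{9}$$
Modify $G_\chi$ on a bounded set and extend it evenly, so that it becomes a regular weight. Then $s_\chi\lesssim G_\chi$ on $\mathbb R$.

*Step 2: the mean periodogram is close to $G_\chi$.* We use a Bessel bound for windowed exponentials. A similar device is used in [9] for spectra assumed comparable to a power. Here the required control comes from Step 1.

Let $e_\omega=G_\chi(\omega)^{-1/2}\chi e^{i\omega t}$, a bounded family in $\mathcal H_X(I)$. The Fourier transform identifies this space with a subspace of $L^2(\eta)$. By (3) and (4),
$$\int|\hat\chi(\xi-\omega)|\,d\eta(\xi)\lesssim G_\chi(\omega).$$
For $h\in L^2(\eta)$, the Cauchy–Schwarz inequality then gives
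$$|\langle h,e_\omega\rangle|^2\lesssim\int|h(\xi)|^2\,|\hat\chi(\xi-\omega)|\,d\eta(\xi).$$
Integrating in $\omega$, we get $\int|\langle h,e_\omega\rangle|^2d\omega\lesssim\|h\|^2$. Applying this to the eigenvectors of $K$ yields
$$\int\Big|\frac{F_\chi-s_\chi}{G_\chi}\Big|^2d\omega=\int|\langle Ke_\omega,e_\omega\rangle|^2d\omega\lesssim\int\|Ke_\omega\|^2d\omega\lesssim\|K\|_{\rm HS}^2 .$$
Together with (9), this proves that
$$s_\chi=G_\chi\,(1+\varepsilon_\chi),\qquad\varepsilon_\chi\in L^2(\mathbb R). \tag{10}$$

*Step 3: comparison of two windows.* For any windows $\chi_1,\chi_2$,
$$s_{\chi_1}*|\hat\chi_2|^2=\eta*|\hat\chi_1|^2*|\hat\chi_2|^2=s_{\chi_2}*|\hat\chi_1|^2 .$$
By (4), $|(G_{\chi_1}\varepsilon_{\chi_1})*|\hat\chi_2|^2|$ is at most $G_{\chi_1}$ times the convolution of $|\varepsilon_{\chi_1}|$ with an integrable function. By (5) and (10), the left side above is therefore $2\pi\|\chi_2\|_2^2\,G_{\chi_1}(1+\varepsilon)$ with $\varepsilon\in L^2$. The right side is treated in the same way. Since $G_{\chi_1}\asymp G_{\chi_2}$, we obtain
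$$\log\frac{G_{\chi_2}}{G_{\chi_1}}-\log\frac{\|\chi_2\|_2^2}{\|\chi_1\|_2^2}\in L^2(\mathbb R). \tag{11}$$

*Step 4: the power law.* Fix $\chi$ and write $G=G_\chi$. The function $\sqrt{m_\chi}$ is smooth. So for $\lambda$ near $1$ there is a window $\chi_\lambda$ with $m_{\chi_\lambda}(\rho)=m_\chi(\rho/\lambda)$. It satisfies $G_{\chi_\lambda}(\omega)=\lambda G(\lambda\omega)$ for large $\omega$. By (11), there is a number $k(\lambda)$ such that
$$d_\lambda(\omega):=\log G(\lambda\omega)-\log G(\omega)-k(\lambda)\in L^2(1,\infty).$$
The function $d_\lambda$ is Lipschitz, so it tends to zero at infinity. Consequently $k(\lambda\lambda')=k(\lambda)+k(\lambda')$ near $1$. Also $|k(\lambda)|\lesssim|\log\lambda|$, because $G$ is a regular weight. Hence $k(\lambda)=-\alpha\log\lambda$ for some real $\alpha$.

Put $g(\omega)=\log(\omega^\alpha G(\omega))$, so that $d_\lambda(\omega)=g(\lambda\omega)-g(\omega)$. By iteration, this difference tends to zero for every $\lambda>0$. Now fix $\lambda>1$ close to $1$. We have
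$$\|d_\lambda(\lambda^j\cdot)\|_{L^2(1,\infty)}\le\lambda^{-j/2}\|d_\lambda\|_{L^2(1,\infty)} .$$
The series $\Delta(\omega)=\sum_{j\ge0}d_\lambda(\lambda^j\omega)$ thus converges in $L^2(1,\infty)$ and almost everywhere. It telescopes, so $g(\lambda^j\omega)\to g(\omega)+\Delta(\omega)$ almost everywhere.

This limit is a constant $g_\infty$, since $g(\lambda^j\omega')-g(\lambda^j\omega)\to0$ for all $\omega,\omega'$. Therefore $g-g_\infty=-\Delta\in L^2(1,\infty)$. As $g$ is Lipschitz, it is also bounded. By (10),
$$\omega^\alpha s_\chi(\omega)-e^{g_\infty}\in L^2(1,\infty).$$

Proposition 1 shows that $X$ is colored, with exponent $\alpha$ and some level $c$. By symmetry $U$ is colored, with some exponent $\alpha'$ and level $c'$. Each point of $I$ then has a neighborhood on which
$$\sqrt{c'}\,\mathcal A_a\mathcal D_\gamma B_{\alpha'}\sim Z\sim X\sim\sqrt c\,B_\alpha .$$
Proposition 2 gives $\alpha'=\alpha$ and $c'a^2\gamma'^{\,\alpha}=c$ throughout $I$. This is (C), and Theorem 1 is proved. ∎

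### S7. Proof of Proposition 3

The paths of $X$ are entire. Suppose that a measure on a compact interval annihilates almost every path. Its Fourier transform then vanishes on $\operatorname{supp}\eta$, which has an accumulation point, so the measure is zero. The law of $X$ therefore has full support in the continuous functions on that interval. In particular, $X>0$ on $\gamma_j(\bar I)$ with positive probability.

Let $V=\sum_ke^{-\sqrt k}g_kT_k$, where the $T_k$ are the Chebyshev polynomials of $\bar I$ and the $g_k$ are standard Gaussians, independent of each other and of $X$. Almost surely $V\in C^\infty(\bar I)$. Every real-analytic function on $\bar I$ has geometrically decaying Chebyshev coefficients, so it lies in the Cameron–Martin space of $V$.

For a path $x$ that is positive on $\gamma_j(\bar I)$, the function $\log\mathcal D_{\gamma_j}x$ is real-analytic. By the Cameron–Martin theorem, $e^V\mathcal D_{\gamma_j}x$ and $e^V$ have equivalent laws. Thus the law of $e^V$ is absolutely continuous with respect to that of $e^V\mathcal D_{\gamma_j}X$, for $j=1,2$.

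If $E$ existed, taking $a=e^V$ would give both $\mathbb P(e^V\notin E)=0$ and $\mathbb P(e^V\in E)=0$, which is impossible. ∎
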